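# Smoothing Continuation with a Normal Barrier Can Guarantee B-Stationary Limits Only on Symmetric Cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

A complementarity constraint over a regular convex cone can be smoothed by the central path equation of a normal (logarithmically homogeneous self-concordant) barrier. For the nonnegative orthant, Fukushima and Pang proved that limits of second-order points of the smoothed problems are B-stationary under linear independence and asymptotic weak nondegeneracy. We determine all cones and normal barriers for which such a theorem holds. It holds for every self-scaled barrier on a symmetric cone, and there the nondegeneracy assumption can be dropped for almost every linear perturbation of the objective. It fails for every other normal barrier. For an open set of linear objectives, strict local minimizers of the smoothed problems then converge to a point that is not B-stationary, although the constraint map is the identity and the complementary variables vanish at the same rate.

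**Keywords:** Conic complementarity constraints, smoothing continuation method, B-stationary point, symmetric cone, self-scaled barrier.

**AMS subject classification:** 90C30, 90C33, 90C51, 17C20

## 1 Introduction

Let $K$ be a regular cone (closed, convex, pointed, with nonempty interior) in a Euclidean space $E$, and let $K^*$ be its dual. This paper is concerned with the problem

$$\begin{array}{lll}\text{P:}&\text{minimize}&f(z)\\&\text{subject to}&G(z)\in K,\quad H(z)\in K^*,\quad\langle G(z),H(z)\rangle=0,\\&&g(z)\le0,\quad h(z)=0,\end{array}$$

where $z\in\Re^n$ and all functions are twice continuously differentiable. Given a normal barrier $F$ for $K$, the smoothing continuation method solves

$$\begin{array}{lll}\text{P}^\varepsilon\text{:}&\text{minimize}&f(z)\\&\text{subject to}&G(z)\in\operatorname{int}K,\quad H(z)=-\varepsilon\nabla F(G(z)),\\&&g(z)\le0,\quad h(z)=0\end{array}$$

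for a sequence $\varepsilon\downarrow0$. For the orthant with the logarithmic barrier, the smoothed constraints are $G_i(z)>0$ and $G_i(z)H_i(z)=\varepsilon$, which describe the zeros of the perturbed Fischer-Burmeister function.

Since $\mathrm P^\varepsilon$ is nonconvex, one can expect to compute only local minimizers, or points satisfying second-order necessary conditions. The question is whether their limits are free of descent directions, that is, B-stationary. For the orthant, Fukushima and Pang [4] showed that they are, under the linear independence constraint qualification (LICQ) and asymptotic weak nondegeneracy. Scholtes [15] obtained a companion result for a relaxation, and the generic behavior is analyzed in [1, 8]. Stationarity concepts for semidefinite and second-order cones were developed in [2, 19]. For symmetric cones, Yan and Fukushima [18] proved that smoothing gives C-stationary limits, which may admit descent directions. For second-order cones, B-stationarity has been obtained under strict complementarity [17]. Every regular cone has normal barriers [10], but we know of no earlier result that says for which of them the conclusion of [4] is valid.

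We show that the answer is exactly the class of self-scaled barriers of Nesterov and Todd [11]. For these, limits of second-order points are B-stationary under the LICQ and asymptotic weak nondegeneracy (Theorem 3.1). The proof follows the curvature argument of [4], with an estimate that controls the curvature of the cone itself. For almost every linear perturbation of $f$, the LICQ alone suffices (Theorem 3.2).

Our principal result is the converse, Theorem 3.3. Every normal barrier that is not self-scaled creates local minimizers whose limit is not B-stationary, even when $(G,H)$ is the identity, and does so for an open set of objective gradients. Thus no choice of normal barrier repairs the method for the exponential cone, a nonsymmetric power cone or a nonsimplicial polyhedral cone. No regularity of the boundary of $K$ is assumed. The theorem does not address relaxations by inequalities or smoothings of other kinds.

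The converse is proved by studying the functions $\langle v,x\rangle-\langle w,\nabla F(x)\rangle$, whose critical points are the scaling points of [11]. If smoothing creates no false minimizers, these functions obey a minimum principle. We show that this principle forces them, for suitable boundary points $v$ and $w$, to be minimal along entire half-lines, and we deduce that $-\nabla F$ reverses the conic order. The last step, from order reversal to self-scaling, uses a theorem of Noll and Schäffer [13] and an argument of Walsh [16].

**Notations:** Primes on functions denote derivatives. We write $\partial D$ and $\operatorname{ri}D$ for the boundary and the relative interior of a set $D$. We put $S=-\nabla F$ and $\Gamma=\{(x,s)\in K\times K^*\mid\langle x,s\rangle=0\}$. The parameter $\varepsilon$ runs through a sequence tending to zero.

## 2 Preliminaries

A feasible point $\bar z$ of P is *B-stationary* if $\nabla f(\bar z)^Td\ge0$ for every $d$ in the tangent cone of the feasible set at $\bar z$.

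A *normal barrier* is a convex $C^3$ function $F$ on $\operatorname{int}K$ that tends to $+\infty$ at $\partial K$ and satisfies

$$F(tx)=F(x)-\nu\log t\quad(t>0),\qquad|F'''(x)[u,u,u]|\le2\|u\|_x^3,$$

where $\|u\|_x^2=\langle F''(x)u,u\rangle$. We use the following standard facts [9, Chapter 4], [10], [12, Section 1]. The Hessian $F''(x)$ is positive definite. The conjugate $F_*(s)=\max_x\{-\langle s,x\rangle-F(x)\}$ is a normal barrier for $K^*$. The map $S$ is a bijection from $\operatorname{int}K$ onto $\operatorname{int}K^*$, homogeneous of degree $-1$, with inverse $S_*=-\nabla F_*$, and $\|S(x)\|\to\infty$ as $x$ tends to a point of $\partial K$. Moreover,

$$\langle S(x),x\rangle=\nu,\qquad F''(x)x=S(x),\qquad F_*''(S(x))=F''(x)^{-1},\tag{1}$$

$$F(x')\ge F(x)-\langle S(x),x'-x\rangle+\omega(\|x'-x\|_x),\tag{2}$$

where $\omega(t)=t-\log(1+t)$. The Dikin ellipsoid $\{x+u\mid\|u\|_x\le1\}$ lies in $K$, and $\|u\|_x\le\langle S(x),u\rangle$ for $u\in K$. Hence

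$$\langle S(x),u\rangle\,x-u\in K\qquad\text{for all }u\in K.\tag{3}$$

Since $S(x)\in K^*$, we also have, for $x,x'\in\operatorname{int}K$ and $\tau>0$,

$$\tau x'-x\in K\quad\Longrightarrow\quad F(x')\le F(x)+\nu\log\tau.\tag{4}$$

The barrier is *self-scaled* if, for all $x,y\in\operatorname{int}K$,

$$F''(y)x\in\operatorname{int}K^*,\qquad F_*(F''(y)x)=F(x)-2F(y)-\nu.\tag{5}$$

Such barriers exist exactly on symmetric cones, that is, cones of squares of Euclidean Jordan algebras [6, 11]. Up to an additive constant, each has the form $-\sum_j\alpha_j\log\det x_j$ with $\alpha_j\ge1$, where the $x_j$ are the components of $x$ in the simple factors [7].

*From here through Theorem 3.2, $F$ is self-scaled.* We use the inner product $\sum_j\alpha_j\operatorname{tr}(x_j\circ y_j)$. This choice amounts to an invertible linear transformation of $H$ and does not alter P or $\mathrm P^\varepsilon$. Then $K^*=K$ and, with $Q$ the quadratic representation,

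$$S(x)=x^{-1},\qquad F''(x)=Q(x^{-1}),\qquad F'''(x)[u_1,u_2,u_3]=-2\langle\tilde u_1\circ\tilde u_2,\tilde u_3\rangle,\tag{6}$$

where $\tilde u=Q(x^{-1/2})u$.

We recall from [3] that $Q(x)K\subseteq K$ and $Q(Q(x)y)=Q(x)Q(y)Q(x)$. A Jordan frame $c_1,\dots,c_m$ gives an orthogonal decomposition of $E$ into Peirce spaces $E_{ij}=E_{ji}$. If $x=\sum a_ic_i$, then multiplication by $x$ acts on $E_{ij}$ as $(a_i+a_j)/2$, and $Q(x)$ acts as $a_ia_j$. By the Peirce multiplication rules, $\langle u_1\circ u_2,u_3\rangle$ vanishes on a triple of Peirce spaces unless the triple has the form $E_{ij},E_{jk},E_{ki}$, with repeated indices allowed. For an index set $\beta$, put

$$c_\beta=\sum_{i\in\beta}c_i,\qquad E_\beta=\sum_{i,j\in\beta}E_{ij},\qquad u_\beta=Q(c_\beta)u.$$

Then $E_\beta$ is a subalgebra with cone of squares $K\cap E_\beta$, and $u_\beta$ is the orthogonal projection of $u$ onto it.

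Let $\bar z$ be feasible for P, and put $\bar x=G(\bar z)$ and $\bar s=H(\bar z)$. There is a Jordan frame with $\bar x=\sum\bar a_ic_i$, $\bar s=\sum\bar b_ic_i$ and $\bar a_i\bar b_i=0$ [5]. In particular $\bar x\circ\bar s=0$. Define

$$\beta=\{i\mid\bar a_i=\bar b_i=0\},\qquad\bar{\mathcal I}=\{l\mid g_l(\bar z)=0\}.$$

The idempotent $c_\beta$ does not depend on the frame, and strict complementarity means $\beta=\emptyset$. Let

$$\mathcal N(x,s)=\{(v,w)\in E\times E\mid x\circ v=s\circ w\},$$

$$\mathcal L(z,v,w,\lambda,\mu)=f(z)-\langle v,G(z)\rangle-\langle w,H(z)\rangle+\lambda^Tg(z)+\mu^Th(z).$$

We say that the *LICQ* holds at $\bar z$ if the relations

$$G'(\bar z)^*v+H'(\bar z)^*w=\nabla g(\bar z)\lambda+\nabla h(\bar z)\mu,\qquad(v,w)\in\mathcal N(\bar x,\bar s),\qquad\lambda_l=0\ \ (l\notin\bar{\mathcal I})$$

imply $(v,w,\lambda,\mu)=0$. For the orthant this is the LICQ of [4]. We call $\bar z$ *strongly stationary* if there are multipliers such that

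$$\nabla_z\mathcal L(\bar z,v,w,\lambda,\mu)=0,\qquad(v,w)\in\mathcal N(\bar x,\bar s),\qquad\lambda\ge0,\qquad\lambda^Tg(\bar z)=0,\tag{7}$$

$$v_\beta\in K,\qquad w_\beta\in K.\tag{8}$$

For the semidefinite cone this is the S-stationarity of [2] in Jordan notation.

**Proposition 2.1** *A strongly stationary point of P is B-stationary.*

**Proof.** Let $(\xi,\zeta)$ be tangent to $\Gamma$ at $(\bar x,\bar s)$, and let $(v,w)\in\mathcal N(\bar x,\bar s)$. Since $x\circ s=0$ on $\Gamma$, we have $\bar x\circ\zeta+\bar s\circ\xi=0$. With $A=\bar a_i+\bar a_j$ and $B=\bar b_i+\bar b_j$, the Peirce components therefore satisfy

$$A\zeta_{ij}+B\xi_{ij}=0,\qquad Av_{ij}=Bw_{ij}.$$

Unless $i,j\in\beta$, we have $(A,B)\ne0$, and so $\langle v_{ij},\xi_{ij}\rangle+\langle w_{ij},\zeta_{ij}\rangle=0$. Since $\bar x_\beta=\bar s_\beta=0$ and $Q(c_\beta)K\subseteq K$, we obtain

$$\langle v,\xi\rangle+\langle w,\zeta\rangle=\langle v_\beta,\xi_\beta\rangle+\langle w_\beta,\zeta_\beta\rangle,\qquad\xi_\beta,\zeta_\beta\in K.\tag{9}$$

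If $d$ is tangent to the feasible set, then (9) applies to $(G'(\bar z)d,H'(\bar z)d)$, while $\lambda^Tg'(\bar z)d\le0$ and $h'(\bar z)d=0$. Thus (7) and (8) give $\nabla f(\bar z)^Td\ge0$. □

## 3 Main Results

Let $z$ be feasible for $\mathrm P^\varepsilon$, put $x=G(z)$, and let $w$ be the multiplier of the smoothed constraint. The KKT conditions can be written as

$$\nabla_z\mathcal L(z,v,w,\lambda,\mu)=0,\qquad v=\varepsilon F''(x)w,\qquad\lambda\ge0,\qquad\lambda^Tg(z)=0.\tag{10}$$

The second-order necessary condition is

$$d^T\nabla_z^2\mathcal L(z,v,w,\lambda,\mu)d-\varepsilon F'''(x)[w,G'(z)d,G'(z)d]\ge0\tag{11}$$

for all $d$ such that $H'(z)d=-\varepsilon F''(x)G'(z)d$, $h'(z)d=0$, and $g_l'(z)d=0$ whenever $g_l(z)=0$. Our first lemma shows that only the block $E_\beta$ can contribute unbounded curvature to (11).

**Lemma 3.1** *Let $x=\sum a_ic_i\in\operatorname{int}K$, $s=\varepsilon x^{-1}=\sum b_ic_i$ and $J=(I+\varepsilon F''(x))^{-1}$. Then $J$ acts on $E_{ij}$ as multiplication by*

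$$\theta_{ij}=\frac{a_ia_j}{a_ia_j+\varepsilon}=\frac{a_i+a_j}{a_i+a_j+b_i+b_j}.\tag{12}$$

*If $v=\varepsilon F''(x)w$, then $(v,w)\in\mathcal N(x,s)$ and $w=J(v+w)$. Moreover, let $\beta$ be an index set such that $\max\{a_i,b_i\}\ge\delta>0$ for $i\notin\beta$. Then, for all $u,\eta\in E$,*

$$\varepsilon\,\bigl|F'''(x)[Ju,J\eta,J\eta]-F'''(x)[Ju_\beta,J\eta_\beta,J\eta_\beta]\bigr|\le\frac C\delta\|u\|\|\eta\|^2,\tag{13}$$

*where $C$ depends only on $F$.*

**Proof.** On $E_{ij}$ the operator $\varepsilon F''(x)$ is multiplication by $\varepsilon/(a_ia_j)=(b_i+b_j)/(a_i+a_j)$. This proves the first two assertions.

Now expand $u$ and $\eta$ in Peirce components. By (6), the term of $\varepsilon F'''(x)[Ju,J\eta,J\eta]$ belonging to $E_{ij},E_{jk},E_{ki}$ is bounded by a constant times $\chi\|u\|\|\eta\|^2$, where

$$\chi=\frac{\varepsilon\,\theta_{ij}\theta_{jk}\theta_{ki}}{a_ia_ja_k}.$$

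All $\theta$'s lie in $(0,1)$. The bound $\theta_{jk}\le a_ja_k/\varepsilon$ gives $\chi\le1/a_i$. The bound $\theta_{ij}\theta_{ki}\le a_i^2a_ja_k/\varepsilon^2$ gives $\chi\le1/b_i$. By symmetry, $\chi\le1/\delta$ unless $i,j,k\in\beta$. The terms with $i,j,k\in\beta$ are those subtracted in (13). □

**Lemma 3.2** *Let $z^\varepsilon$ be feasible for $\mathrm P^\varepsilon$, and let $z^\varepsilon\to\bar z$. Then $\bar z$ is feasible for P. If the LICQ holds at $\bar z$, then the active constraint gradients of $\mathrm P^\varepsilon$ at $z^\varepsilon$ are linearly independent for small $\varepsilon$. If in addition $z^\varepsilon$ satisfies (10), then its multipliers converge to the unique solution $(\bar v,\bar w,\bar\lambda,\bar\mu)$ of (7).*

**Proof.** Feasibility follows from $\langle G(z^\varepsilon),H(z^\varepsilon)\rangle=\nu\varepsilon$. The relation $(v,w)\in\mathcal N(x,s)$ of Lemma 3.1 is preserved under limits, and $g_l(z^\varepsilon)<0$ for $l\notin\bar{\mathcal I}$ and small $\varepsilon$. Hence a sequence of nontrivial linear dependences, or an unbounded sequence of multipliers, would after normalization have a limit point violating the LICQ. Every limit point of the multipliers solves (7), and the LICQ makes the solution unique. □

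In particular, local minimizers of $\mathrm P^\varepsilon$ that converge to such a point satisfy (10) and (11) for small $\varepsilon$.

Write $x^\varepsilon=G(z^\varepsilon)=\sum a_i^\varepsilon c_i^\varepsilon$ with $a_1^\varepsilon\ge\dots\ge a_m^\varepsilon$, and put $b_i^\varepsilon=\varepsilon/a_i^\varepsilon$. These eigenvalues converge to limits $\bar a_i$ and $\bar b_i$, and every limit point of the frames is a common frame of $\bar x$ and $\bar s$. For a quantity with superscript $\varepsilon$, the subscript $\beta$ refers to the frame $\{c_i^\varepsilon\}$. Note that $c_\beta^\varepsilon\to c_\beta$.

Following [4], we call $\{z^\varepsilon\}$ *asymptotically weakly nondegenerate* if $a_i^\varepsilon/b_i^\varepsilon$ is bounded away from $0$ and $\infty$ for each $i\in\beta$.

**Theorem 3.1** *Let $F$ be self-scaled. Let $z^\varepsilon$ satisfy (10) and (11) for $\mathrm P^\varepsilon$, and let $z^\varepsilon\to\bar z$. If the LICQ holds at $\bar z$ and $\{z^\varepsilon\}$ is asymptotically weakly nondegenerate, then $\bar z$ is strongly stationary, and hence B-stationary, for P.*

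**Proof.** By Lemma 3.2, it remains to prove (8), and we may assume $\beta\neq\emptyset$. Let $J^\varepsilon$ be the operator of Lemma 3.1 at $x^\varepsilon$. Pass to a subsequence along which the frames converge, $J^\varepsilon\to\bar J$, and $a_i^\varepsilon/\sqrt\varepsilon\to t_i\in(0,\infty)$ for $i\in\beta$. Put $y=\sum_{i\in\beta}t_ic_i$, and take powers of $y$ in $E_\beta$. By (12), $\bar J$ maps $E_\beta$ onto itself. By (10),

$$\bar v_\beta=Q(y^{-1})\bar w_\beta.\tag{14}$$

Fix $\eta^0\in E_\beta$ and consider the following linear system in $(d,\eta)$:

$$\begin{gathered}G'(z^\varepsilon)d=J^\varepsilon\eta,\qquad H'(z^\varepsilon)d=-(I-J^\varepsilon)\eta,\\g_l'(z^\varepsilon)d=0\ \ (l\in\bar{\mathcal I}),\qquad h'(z^\varepsilon)d=0,\qquad Q(c_\beta)\eta=\eta^0.\end{gathered}\tag{15}$$

The last equation is regarded as an equation in $E_\beta$. We claim that the limiting coefficient operator is surjective. A vector orthogonal to its range yields $(v,w,\lambda,\mu)$, with $\lambda$ supported on $\bar{\mathcal I}$, and $u\in E_\beta$ such that

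$$G'(\bar z)^*v+H'(\bar z)^*w=\nabla g(\bar z)\lambda+\nabla h(\bar z)\mu,\qquad\bar Jv-(I-\bar J)w=u.$$

By (12), the second equation implies $(v,w)\in\mathcal N(\bar x,\bar s)$. The LICQ gives $(v,w,\lambda,\mu)=0$, and then $u=0$. This proves the claim.

Thus (15) has bounded solutions $(d^\varepsilon,\eta^\varepsilon)$ for small $\varepsilon$. Since $I-J^\varepsilon=\varepsilon F''(x^\varepsilon)J^\varepsilon$, the direction $d^\varepsilon$ is admissible in (11). The first term of (11) is bounded. Applying (13) with $u=v^\varepsilon+w^\varepsilon$, we find a constant $C'$ such that

$$-\varepsilon F'''(x^\varepsilon)[w_\beta^\varepsilon,J^\varepsilon\eta_\beta^\varepsilon,J^\varepsilon\eta_\beta^\varepsilon]\ge-C'.$$

Multiply by $\sqrt\varepsilon$, use (6), and let $\varepsilon\to0$. The result is

$$\bigl\langle Q(y^{-1/2})\bar w_\beta,\ (Q(y^{-1/2})\bar J\eta^0)^2\bigr\rangle\ge0.$$

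As $\eta^0$ varies, the second argument runs through all squares in $E_\beta$. By self-duality, $Q(y^{-1/2})\bar w_\beta\in K$. Hence $\bar w_\beta\in K$, and $\bar v_\beta\in K$ by (14). Proposition 2.1 completes the proof. □

Asymptotic weak nondegeneracy is a condition on the sequence. It follows from a generic condition on the limit. For $v,w\in E$, define

$$\Delta(v,w)=\det\Bigl[\bigl\langle v,(Q(w)Q(v))^{i+j}w\bigr\rangle\Bigr]_{i,j=0}^{|\beta|-1},$$

with $\Delta=1$ if $\beta=\emptyset$.

**Lemma 3.3** *The polynomial $\Delta$ does not vanish identically on $E_\beta\times E_\beta$. If $z^\varepsilon$ satisfies (10), $z^\varepsilon\to\bar z$, the LICQ holds at $\bar z$, and $\Delta(\bar v_\beta,\bar w_\beta)\ne0$, then $\{z^\varepsilon\}$ is asymptotically weakly nondegenerate.*

**Proof.** Let $y\in\operatorname{ri}(K\cap E_\beta)$, $w\in E_\beta$ and $v=Q(y^{-1})w$. Take the spectral decomposition in $E_\beta$ of

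$$u=Q(y^{-1/2})w=Q(y^{1/2})v=\sum_i\gamma_ie_i,$$

and put $y_i=Q(y^{1/2})e_i$. On $E_\beta$ we have $Q(w)Q(v)=Q(y^{1/2})Q(u)^2Q(y^{-1/2})$. Therefore

$$(Q(w)Q(v))^jw=\sum_i\gamma_i^{4j+1}y_i,\qquad\langle v,y_i\rangle=\gamma_i\|e_i\|^2,\qquad y=\sum_iy_i.\tag{16}$$

Let $A$ be the matrix $[\gamma_i^{4j+1}]$, where $0\le j<|\beta|$. Then $\Delta(v,w)=(\det A)^2\prod_i\|e_i\|^2$. This is nonzero when the $\gamma_i$ are positive and distinct, which proves the first assertion.

Suppose that $v$ and $w$ stay bounded and $\Delta(v,w)$ stays away from zero. The $\gamma_i$ are bounded because $\|u\|^2=\langle v,w\rangle$, and each $\|e_i\|^2$ is one of the weights $\alpha_j$. So $A^{-1}$ is bounded, and (16) bounds the $y_i$ and $y$. Exchanging $v$ and $w$ replaces $y$ by $y^{-1}$ and leaves $u$ unchanged, so $y^{-1}$ is bounded too. These bounds do not depend on the frame. We may therefore apply them to $v_\beta^\varepsilon$, $w_\beta^\varepsilon$ and $y=x_\beta^\varepsilon/\sqrt\varepsilon$, whose eigenvalues are $(a_i^\varepsilon/b_i^\varepsilon)^{1/2}$, $i\in\beta$. □

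**Theorem 3.2** *Let $F$ be self-scaled. For almost every $\pi\in\Re^n$, the problem with objective $f(z)-\pi^Tz$ has the following property. If points $z^\varepsilon$ satisfying (10) and (11) converge to a point $\bar z$ at which the LICQ holds, then $\bar z$ is strongly stationary, and hence B-stationary.*

**Proof.** The linear automorphism group of $K$ acts on $\Gamma$ by $(x,s)\mapsto(Ax,(A^*)^{-1}s)$. There are finitely many orbits. Indeed, the maps $Q(\sum t_ic_i)$ can reduce all nonzero eigenvalues to $1$, and the orthogonal automorphisms of a simple factor act transitively on its Jordan frames [3, Chapter IV].

The tangent space of an orbit at $(x,s)$ is

$$\mathcal N(x,s)^\perp=\{(u\circ x,-u\circ s)\mid u\in E\}.$$

It contains this space because the exponential of multiplication by $u$ is a self-adjoint automorphism of $K$. The reverse inclusion follows by applying (9) to a tangent vector and to its negative.

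Cover the orbits by countably many relatively open embedded pieces. Fix one piece $M$ and an active set $\bar{\mathcal I}$. The LICQ says that $(G,H,g_{\bar{\mathcal I}},h)$ is transversal to $M\times\{0\}$. Hence the feasible points with $(G,H)\in M$, with active set $\bar{\mathcal I}$, and satisfying the LICQ form a $C^2$ manifold. Attach to each such point the space of all $(v,w,\lambda,\mu)$ with $(v,w)\in\mathcal N$ and $\lambda$ supported on $\bar{\mathcal I}$. This gives a vector bundle of total dimension $n$.

The idempotent $c_\beta$ varies continuously on $M$, so the subset of the bundle where $\Delta(v_\beta,w_\beta)=0$ is closed. It meets every fiber in a null set, by Lemma 3.3 and the inclusion $E_\beta\times E_\beta\subseteq\mathcal N$. It is therefore null, and so is its image in $\Re^n$ under the $C^1$ map $\nabla_z\mathcal L$.

Let $\pi$ lie outside these countably many images. The stationarity equation of the perturbed problem is $\nabla_z\mathcal L=\pi$, so the limiting multipliers satisfy $\Delta(\bar v_\beta,\bar w_\beta)\ne0$. Lemma 3.3 and Theorem 3.1 now apply. □

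We turn to the converse. *From now on, $K$ is any regular cone and $F$ is any normal barrier for it.* Consider the simplest instance of P:

$$\mathrm P_0:\qquad\text{minimize }f(x,s)\quad\text{subject to }(x,s)\in\Gamma.$$

Put $(v,w)=\nabla f(0)$. The set $\Gamma$ is a closed cone with convex hull $K\times K^*$, so the origin is B-stationary if and only if $(v,w)\in K^*\times K$. The feasible set of $\mathrm P_0^\varepsilon$ is $\{\sqrt\varepsilon\,(x,S(x))\mid x\in\operatorname{int}K\}$. This leads to the functions

$$\ell_{v,w}(x)=\langle v,x\rangle+\langle w,S(x)\rangle,\qquad x\in\operatorname{int}K.$$

Call $(v,w)$ *spurious* if $(v,w)\notin K^*\times K$ and $\ell_{v,w}$ has a local minimizer with positive definite Hessian. By the implicit function theorem, the spurious pairs form an open set.

**Lemma 3.4** *If there is no spurious pair, then $F$ satisfies the following minimum principle.*

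> (M) *If $(v,w)\notin\operatorname{int}K^*\times\operatorname{int}K$ and $D\subset\operatorname{int}K$ is nonempty and compact, then $\min_D\ell_{v,w}=\min_{\partial D}\ell_{v,w}$.*

*Moreover, (M) for $(K,F)$ implies (M) for $(K^*,F_*)$.*

**Proof.** If $\min_D\ell_{v,w}<\min_{\partial D}\ell_{v,w}$, then this inequality holds for all nearby pairs, and hence on a nonempty open set of pairs outside $K^*\times K$. By Sard's theorem, this open set contains a pair $(v',w')$ such that $v'$ is a regular value of the $C^1$ map $x\mapsto F''(x)w'$. Since $\nabla\ell_{v',w'}(x)=v'-F''(x)w'$, an interior minimizer of $\ell_{v',w'}$ on $D$ has positive definite Hessian. Thus $(v',w')$ is spurious.

The last assertion holds because $S_*$ is a homeomorphism and $\ell_{v,w}(S_*(s))=\langle w,s\rangle+\langle v,S_*(s)\rangle$. □

Assume $\dim E\ge2$. A point of $\partial K$ is *smooth* if the elements of $K^*$ orthogonal to it form a single ray. Fix a generator $p$ of such a ray, and put

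$$\Phi=K\cap p^\perp,\qquad\Omega=\{v\mid\langle v,y\rangle>0\text{ for all }y\in\Phi\setminus\{0\}\}.$$

Let $\Pi$ be the orthogonal projection onto $\operatorname{span}\Phi$, and fix $x_0\in\operatorname{int}K$ with $\langle p,x_0\rangle=1$.

The face $\Phi$ is nonzero. An element of $K^*$ that vanishes at a point of $\operatorname{ri}\Phi$ vanishes on $\Phi$, and so is a multiple of $p$. Thus every point of $\operatorname{ri}\Phi$ is smooth, and the tangent cone of $K$ there is a half-space. Consequently,

$$y\in\operatorname{ri}\Phi,\ \ \langle p,u\rangle>0\quad\Longrightarrow\quad y+tu\in\operatorname{int}K\ \text{ for all small }t>0.\tag{17}$$

For $v\in\Omega$, we have $v+\tau p\in\operatorname{int}K^*$ when $\tau$ is large. Hence

$$\kappa(v)=\max\{\tau\mid v-\tau p\in K^*\}$$

is finite and concave on the open convex set $\Omega$, and $\kappa(v)=0$ exactly when $v\in\partial K^*$. For $(v,w)\in\Omega\times\operatorname{ri}\Phi$ and $t>0$, define

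$$W_t(v,w)=\inf\{\ell_{v,w}(x)\mid x\in\operatorname{int}K,\ \langle p,x\rangle=t\}.\tag{18}$$

**Lemma 3.5** *Assume (M). Then the infimum in (18) is attained, and*

$$W_t(v,w)=W_1(v,w)+(t-1)\kappa(v).\tag{19}$$

**Proof.** We first establish a compactness property.

> (C) Let $(v_j,w_j)\to(v,w)$ in $\Omega\times\operatorname{ri}\Phi$. If $\langle p,x_j\rangle$ stays in a compact subset of $(0,\infty)$ and $\ell_{v_j,w_j}(x_j)$ is bounded above, then $\{x_j\}$ is bounded and its limit points lie in $\operatorname{int}K$.

Choose $\tau$ with $v+\tau p\in\operatorname{int}K^*$. Since $\langle w_j,S(x_j)\rangle\ge0$, the numbers $\langle v_j+\tau p,x_j\rangle$ are bounded above. So $x_j$ is bounded, and then so is $\langle w_j,S(x_j)\rangle$. Suppose that a subsequence tends to $\hat x\in\partial K$. Along it, $\|S(x_j)\|\to\infty$. A limit point $q\in K^*$ of $S(x_j)/\|S(x_j)\|$ satisfies $\langle q,w\rangle=0$ and, by (1), $\langle q,\hat x\rangle=0$. The first equation makes $q$ a positive multiple of $p$, and the second then contradicts $\langle p,\hat x\rangle>0$. This proves (C) and the attainment in (18).

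Replacing $v$ by $v+\tau p$ adds $\tau t$ to $W_t$ and $\tau$ to $\kappa$. We may thus assume $v\in\partial K^*$, and we must show that the nonnegative function $V(t)=W_t(v,w)$ is constant.

Let $0<t_1<t<t_2$, $\tau\in\Re$ and $C>V(t)+\tau t$. By (C), the set

$$D=\{x\in\operatorname{int}K\mid\ell_{v+\tau p,w}(x)\le C,\ \ t_1\le\langle p,x\rangle\le t_2\}$$

is compact. Since $w\in\partial K$, (M) applies to $(v+\tau p,w)$. The minimum over $D$ is less than $C$, so it is attained at a point where $\langle p,x\rangle\in\{t_1,t_2\}$. Thus

$$V(t)+\tau t\ge\min\{V(t_1)+\tau t_1,\ V(t_2)+\tau t_2\}.$$

Choosing $\tau$ to equalize the two terms on the right shows that $V$ is concave. Being nonnegative on $(0,\infty)$, it is nondecreasing.

Suppose that $V(t_1)<C<V(t_2)$ for some $t_1<t_2$ and some $C$. Put $w'=w+\delta x_0\in\operatorname{int}K$. For small $\delta>0$, the set

$$D'=\{x\in\operatorname{int}K\mid\ell_{v,w'}(x)\le C,\ \ \langle p,x\rangle\le t_2\}$$

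contains a point where $\ell_{v,w'}<C$. Both $x$ and $S(x)$ are bounded on $D'$, so $D'$ is compact. It does not meet the hyperplane $\langle p,x\rangle=t_2$, because $\ell_{v,w'}\ge\ell_{v,w}$. Hence $\ell_{v,w'}=C$ on $\partial D'$. Since $v\in\partial K^*$, this contradicts (M). □

We call $(y,r,\sigma)$ a *valley* if $y\in\operatorname{ri}\Phi$, $r\in K$, $\langle p,r\rangle=1$, and

$$y+tr\in\operatorname{int}K,\qquad\Pi S(y+tr)=\sigma\qquad\text{for all }t>0.$$

**Lemma 3.6** *Assume (M). For every $(v,w)\in\Omega\times\operatorname{ri}\Phi$, there is a valley $(y,r,\sigma)$ such that $y+tr$ attains the minimum in (18) for every $t>0$.*

**Proof.** The function $W_t$ is concave on $\Omega\times\operatorname{ri}\Phi$, which is open in $E\times\operatorname{span}\Phi$. If $x$ attains the minimum in (18), then $(x,\Pi S(x))$ is a supergradient of $W_t$ at $(v,w)$. At almost every $(v,w)$, both $W_1$ and $\kappa$ are differentiable. There (19) gives

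$$x=\nabla_vW_1+(t-1)\nabla\kappa,\qquad\Pi S(x)=\nabla_wW_1.$$

So the minimizer has the form $y+tr$, and $\sigma=\Pi S(y+tr)$ does not depend on $t$.

Approximate an arbitrary $(v,w)$ by such pairs. By (C) at $t=1$ and $t=2$, a subsequence of the corresponding triples converges to some $(y,r,\sigma)$. By (C) again, $y+tr\in\operatorname{int}K$ for every $t>0$. Minimality and the equation $\Pi S(y+tr)=\sigma$ pass to the limit.

Letting $t\to0$ and $t\to\infty$ shows that $y\in\Phi$, $r\in K$ and $\langle p,r\rangle=1$. Finally, take $u\in\operatorname{ri}\Phi$ and $x=y+tr$ in (3), and let $t\to0$. This gives $\langle\sigma,u\rangle y-u\in\Phi$ with $\langle\sigma,u\rangle>0$, so $y\in\operatorname{ri}\Phi$. □

The next lemma shows that $w$ can be chosen to be the endpoint of its own valley.

**Lemma 3.7** *Assume (M), and let $v\in\Omega\cap\partial K^*$. Then there is a valley $(w,r,\sigma)$ such that $w+tr$ minimizes $\ell_{v,w}$ over $\operatorname{int}K$ for every $t>0$.*

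**Proof.** We construct a barrier $\psi$ on the face $\Phi$ and take $w$ to minimize $\psi+\langle v,\cdot\rangle$.

*Step 1: the function $\psi$.* Let $y,y'\in\operatorname{ri}\Phi$ and $\langle p,r\rangle=\langle p,r'\rangle=1$. If $\tau>1$ and $\tau y'-y\in\operatorname{ri}\Phi$, then (17) and (4) give

$$F(y'+tr')\le F(y+tr)+\nu\log\tau\qquad\text{for small }t>0.$$

Every large $\tau$ qualifies, and every $\tau>1$ qualifies if $y=y'$. By symmetry, $F(y'+tr')-F(y+tr)$ is bounded as $t\downarrow0$, and it tends to zero if $y=y'$.

Along a valley $(y,r,\sigma)$, (1) gives $t\langle S(y+tr),r\rangle=\rho$, where $\rho=\nu-\langle\sigma,y\rangle$. Thus $F(y+tr)+\rho\log t$ is constant. Valleys exist by Lemma 3.6, and the preceding comparison shows that $\rho$ is the same for all of them. Hence, with $\nu'=\nu-\rho$,

$$\langle\sigma,y\rangle=\nu'>0\qquad\text{for every valley}.\tag{20}$$

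The comparison also shows that $F(u+tx_0)+\rho\log t$ is bounded as $t\downarrow0$, for each $u\in\operatorname{ri}\Phi$. Therefore

$$\psi(u)=\limsup_{t\downarrow0}\,\{F(u+tx_0)+\rho\log t\}$$

is finite and convex, hence continuous, on $\operatorname{ri}\Phi$. It is unchanged if $x_0$ is replaced by any $r$ with $\langle p,r\rangle=1$, and it satisfies $\psi(\tau u)=\psi(u)-\nu'\log\tau$.

Let $(y,r,\sigma)$ be a valley, and let $u\in\operatorname{ri}\Phi$ with $u\ne y$. The norm $\|u-y\|_{y+tr}$ stays away from zero as $t\downarrow0$, since otherwise the Dikin ellipsoids would place the line $y+\Re(u-y)$ in $K$. Applying (2) to $y+tr$ and $u+tr$, we obtain

$$\psi(u)>\psi(y)-\langle\sigma,u-y\rangle.\tag{21}$$

*Step 2: the point $w$.* On each ray in $\operatorname{ri}\Phi$, the function $\psi+\langle v,\cdot\rangle$ is least where $\langle v,u\rangle=\nu'$. It thus suffices to minimize $\psi$ on $B\cap\operatorname{ri}\Phi$, where $B=\{u\in\Phi\mid\langle v,u\rangle=\nu'\}$ is compact.

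Fix $u_0\in\operatorname{ri}\Phi$. For $q\in\operatorname{int}K^*$, (3) gives $\langle S(x),u_0\rangle\ge\langle q,u_0\rangle/\langle q,x\rangle$. Integrate this along the segment from $u+tx_0$ to $u+u_0+tx_0$, and let $t\downarrow0$. We get

$$\psi(u)\ge\psi(u+u_0)+\log\frac{\langle q,u+u_0\rangle}{\langle q,u\rangle}.$$

The function $\psi$ is bounded on the compact set $u_0+B\subset\operatorname{ri}\Phi$. So on any sublevel set of $\psi$ in $B\cap\operatorname{ri}\Phi$ we have $\langle q,u_0\rangle\le C\langle q,u\rangle$, with $C$ independent of $q$ and $u$. This means $Cu-u_0\in\Phi$, and so the sublevel set lies in a compact subset of $\operatorname{ri}\Phi$. Consequently $\psi+\langle v,\cdot\rangle$ has a minimizer $w\in\operatorname{ri}\Phi$, and $\langle v,w\rangle=\nu'$.

*Step 3: the valley of $(v,w)$ starts at $w$.* Let $(y,r,\sigma)$ be the valley given by Lemma 3.6 for $(v,w)$. Since $\kappa(v)=0$, (19) shows that every point $y+tr$ minimizes $\ell_{v,w}$ over $\operatorname{int}K$. Letting $t\downarrow0$, we see that the minimum value is $\langle v,y\rangle+\langle\sigma,w\rangle$.

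The function $F(w+tx_0)+\rho\log t$ is bounded as $t\downarrow0$. Hence its derivative with respect to $\log t$ tends to zero along some sequence $t\downarrow0$. By (1), this derivative is $\langle S(w+tx_0),w\rangle-\nu'$. Along that sequence, $\ell_{v,w}(w+tx_0)\to2\nu'$. Using (20), we conclude that

$$\langle v,y\rangle+\langle\sigma,w\rangle\le2\nu'=\langle v,w\rangle+\langle\sigma,y\rangle.$$

If $w\ne y$, this inequality and (21) give $\psi(w)+\langle v,w\rangle>\psi(y)+\langle v,y\rangle$, contrary to the choice of $w$. Thus $y=w$. □

We can now prove the principal result.

**Theorem 3.3** *Let $K$ be a regular cone, and let $F$ be a normal barrier for $K$ that is not self-scaled. Then there is a nonempty open set $U\subset E\times E$ such that the following hold for every $C^2$ function $f$ with $\nabla f(0)\in U$.*

(i) *For all small $\varepsilon>0$, problem $\mathrm P_0^\varepsilon$ has a strict local minimizer $\sqrt\varepsilon\,(x_\varepsilon,S(x_\varepsilon))$ that satisfies the second-order sufficient condition, and $x_\varepsilon$ converges to a point of $\operatorname{int}K$.*

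(ii) *The limit of these minimizers, the origin, is not B-stationary for $\mathrm P_0$.*

*In particular, this holds for every normal barrier on every nonsymmetric regular cone.*

**Proof.** Let $U$ be the set of spurious pairs. Suppose that $\nabla f(0)=(v,w)\in U$, and let $\hat x$ be a local minimizer of $\ell_{v,w}$ with positive definite Hessian. The functions

$$x\mapsto\varepsilon^{-1/2}\bigl[f(\sqrt\varepsilon\,x,\sqrt\varepsilon\,S(x))-f(0)\bigr]$$

converge to $\ell_{v,w}$ in the $C^2$ norm near $\hat x$. This proves (i), and (ii) holds because $(v,w)\notin K^*\times K$.

It remains to show that $F$ is self-scaled if $U$ is empty. In dimension one, every normal barrier is self-scaled. So let $\dim E\ge2$. By Lemma 3.4, (M) holds for both $F$ and $F_*$.

Fix $p$ as above and any $x\in\operatorname{int}K$. Then $S(x)\in\Omega$, and we can write

$$S(x)=v+\tau p,\qquad\tau=\kappa(S(x))>0,\qquad v\in\Omega\cap\partial K^*.$$

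Take the valley of Lemma 3.7, and put $x(t)=w+tr$. The gradient of $\ell_{v,w}$ vanishes at $x(t)$, that is, $F''(x(t))w=v$. By (1),

$$S(x(t))-v=tF''(x(t))r=-t\,\frac{d}{dt}S(x(t)).\tag{22}$$

Hence $S(x(t))=v+q/t$ for a constant vector $q$.

We have $q=\lim_{t\downarrow0}tS(x(t))\in K^*$. Also $\langle q,w\rangle=0$, because $\langle S(x(t)),w\rangle$ is constant, and $q\ne0$, because $v\notin\operatorname{int}K^*$. Thus $q$ is a positive multiple of $p$. It follows that $S(x(t))=S(x)$ for some $t>0$, and so $x(t)=x$. Now (22) reads $\tau p=tF''(x)r$. We have shown that

$$F''(x)^{-1}p\in K\qquad\text{for all }x\in\operatorname{int}K.$$

The cone $K$ is the intersection of its supporting half-spaces at smooth points [14, Theorem 18.8]. So the admissible vectors $p$ generate $K^*$ as a closed convex cone, and $F''(x)^{-1}K^*\subseteq K$. The same argument for $F_*$, together with (1), gives $F''(x)K\subseteq K^*$. Therefore

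$$F''(x)K=K^*\qquad\text{for all }x\in\operatorname{int}K.\tag{23}$$

Fix $y\in\operatorname{int}K$, and put $T=F''(y)^{-1}S$. By (23), $T$ is a bijection of $\operatorname{int}K$, and integration along segments shows that $T$ and $T^{-1}$ reverse the order induced by $K$. Moreover, $T$ is homogeneous of degree $-1$, $T(y)=y$ and $T'(y)=-I$.

We now argue as in [16, Lemma 3.3]. By the theorem of Noll and Schäffer [13] (see [16, Proposition 2.1 and Theorem 2.3]), an order isomorphism of $\operatorname{int}K$ that is homogeneous of degree one is linear. Thus $T\circ T$ is linear. Its derivative at $y$ is $I$, so $T^{-1}=T$, that is,

$$S_*(F''(y)x)=F''(y)^{-1}S(x).$$

This says that $F_*(F''(y)x)-F(x)$ has zero gradient in $x$. Its value at $x=y$ is $F_*(S(y))-F(y)=-\nu-2F(y)$. Hence (5) holds, and $F$ is self-scaled. □

As an illustration, let $K=\{x\in\Re^3\mid x_1\ge|x_2|,\ x_1\ge|x_3|\}$, and take

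$$F(x)=-\log(x_1^2-x_2^2)-\log(x_1^2-x_3^2),\qquad f(x,s)=12x_1+8x_2+3s_1+4s_2.$$

At $\hat x=(1,0,0)$, the function $\ell_{v,w}$ has zero gradient and the positive definite Hessian

$$2\begin{pmatrix}12&8&0\\8&6&0\\0&0&6\end{pmatrix}.$$

Thus $x=(\sqrt\varepsilon,0,0)$, $s=(4\sqrt\varepsilon,0,0)$ is a strict local minimizer of $\mathrm P_0^\varepsilon$ for every $\varepsilon>0$. Yet $f=-t$ on the ray $x=0$, $s=t(1,-1,0)$, $t\ge0$, which is feasible for $\mathrm P_0$.

The failure in Theorem 3.3 is not caused by an ill-posed lower level. With $u=x-s$, problem $\mathrm P_0$ is the bilevel program whose lower level is the projection of $u$ onto $K$. In $\mathrm P_0^\varepsilon$, this projection is replaced by the minimizer of $\frac12\|x-u\|^2+\varepsilon F(x)$.

The three theorems combine into a characterization.

**Corollary 3.1** *For a normal barrier $F$ on a regular cone $K$, the following statements are equivalent.*

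(a) *$K$ is symmetric and $F$ is self-scaled.*

(b) *For every $C^2$ objective, the origin is B-stationary for $\mathrm P_0$ whenever the problems $\mathrm P_0^\varepsilon$, $\varepsilon\downarrow0$, have local minimizers $\sqrt\varepsilon\,(x_\varepsilon,S(x_\varepsilon))$ with $x_\varepsilon$ in a compact subset of $\operatorname{int}K$.*

(c) *For almost every linear objective, every limit as $\varepsilon\downarrow0$ of local minimizers of $\mathrm P_0^\varepsilon$ is B-stationary for $\mathrm P_0$.*

**Proof.** Under (a), the LICQ holds at every feasible point of $\mathrm P_0$, and the sequences in (b) are asymptotically weakly nondegenerate. In view of Lemma 3.2, Theorem 3.1 gives (b), and Theorem 3.2 with $f=0$ gives (c). If (a) fails, Theorem 3.3 shows that both (b) and (c) fail. □
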